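# Capacitated Location on a Line with Arbitrary Customer Intervals: Exact Algorithms and an Approximation Scheme for Net Gain

Claude

*Autonomous unpublished manuscript*

*Mirchandani, Kohli and Tamir (1996) showed how to choose at most $q$ capacitated facilities on a line for maximum profit, provided that the customer intervals are not nested. Their algorithm is pseudo-polynomial in the demands. For nonnegative fixed costs, arbitrary intervals and arbitrary splittable integral demands, we give a fully polynomial approximation scheme for the net gain, the amount by which the profit exceeds that of serving nobody. Without penalties for unserved demand, the net gain is the profit itself. With penalties, even the sign of the optimal profit is NP-hard to determine. The scheme also applies to their general model with the "monotonicity" property. For $m$ sites and $n$ unit-demand customers, we solve exactly (i) the profit problem with arbitrary intervals in polynomial time, (ii) the monotone model in $O(qmn\log n)$ time, and (iii) the minimum cost cover problem with arbitrary intervals in $O(m^3n\min(C_{\max},n))$ time, where $C_{\max}$ is the largest capacity. For polynomially bounded nonnegative integral costs, the cover problem takes $O(m^3n^{\rho})$ time for some $\rho<2$.*

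In many location problems, each customer accepts service from any facility in some interval of a line. Customers usually differ in how flexible they are, so one interval often lies inside another:

- *Delivery slots.* One household accepts a delivery at any time of day, and another only around noon. Which trips should a carrier run, and which orders should it accept?
- *Production runs.* An urgent order arrives after a routine one but is due before it. In which periods is it worth setting up a machine?

In such settings the profit may also be a small difference between a large revenue and a large cost. A solution whose cost is within one percent of the optimum can then lose all the profit.

MIRCHANDANI, KOHLI and TAMIR (1996), henceforth MKT, studied a cover problem and a profit problem of this kind. Their most general result, Theorem 5 of their paper, solves the profit problem for unit demands in $O(qmn\min(C_{\max},n))$ time. It requires a monotonicity property that holds for non-nested intervals. For larger demands, the total demand replaces $n$ in the bound.

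This paper relaxes both restrictions. Throughout, fixed costs are nonnegative and a demand may be split among facilities in integral amounts. We replace monotonicity by a weaker "priority" property, which holds for every family of intervals. Our main result, Theorem 11, is that under this property a solution with at least $1-\varepsilon$ times the optimal net gain can be found in time polynomial in $m$, $n$ and $1/\varepsilon$. The solution respects all capacities and the limit $q$. To our knowledge, this guarantee is new even for non-nested intervals. Before proving it, we develop the exact algorithms for unit demands.

## 1. LITERATURE REVIEW

MKT LEFT OPEN the complexity of their problems with unit demands and nested intervals. EVEN et al. (2008) settled the question for covering with fixed costs, under the name of one-dimensional rectangle stabbing with hard capacities. Their dynamic program has four indices and takes $O(m^2n^2(m+n))$ time, the best bound we know of for arbitrary capacities and fixed costs. They also extend it to a lot-sizing model. Our recursion in Section 2 has three indices, and its time bound is never larger. Its form lets us apply the convolution algorithms of CHI et al. (2022) and ALMAN and VASSILEVSKA WILLIAMS (2026).

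Giving priority to the customer whose interval ends first goes back to GLOVER (1967). Splitting a solution where the customer of lowest priority is served is a technique of BAPTISTE (2000, 2006), which Even et al. also use. Lemma 5 and algorithm DP2 adapt that technique to the profit model. In related scheduling work, CHANG, GABOW and KHULLER (2014) maximize the number of unit jobs served in a limited number of slots of equal capacity. ALBERS and VAN DER HEIJDEN (2026) study longer, weighted jobs that use at most one unit of each slot and count only if completed.

For large demands, fully polynomial approximation schemes are known for several related *cost minimization* problems. These include capacitated lot sizing (VAN HOESEL and WAGELMANS, 2001), location with one customer and a limit on the number of facilities (AARDAL et al., 2015), and, closest to our setting, capacitated location with Monge transportation costs (PAUL and WILLIAMSON, 2020). Their errors are proportional to the cost, so they give no relative guarantee on revenue minus cost. In general location problems, that difference admits no constant-factor approximation unless P = NP (FEIGE et al., 2013).

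Schemes for objectives of mixed sign exist for some knapsack models. See GAO, BIRGE and GUPTA (2021), and NEUMANN et al. (2017), who also measure the gain over the empty solution. We use the value rounding of IBARRA and KIM (1975). The additional ingredient is a price on the capacity of each facility, taken from the dual of its continuous knapsack problem. These prices confine the values of all relevant partial solutions to short ranges known in advance.

## 2. CAPACITATED COVER WITH ARBITRARY CUSTOMER INTERVALS

NUMBER THE POTENTIAL sites $1,\dots,m$ from left to right. Write $(s,t]=\{s+1,\dots,t\}$ and $(s,t)=\{s+1,\dots,t-1\}$. Customer $j$ has a positive integral demand $d_j$ and can be served by the sites $a_j,\dots,b_j$. We number the customers so that
$$b_1\le b_2\le\dots\le b_n,$$
and assume nothing else about the intervals. Site $i$ has a fixed cost $f_i\ge0$, a positive integral capacity $C_i$ and a unit production cost $p_i$. Let $D=\sum_j d_j$ and $C_{\max}=\max_i C_i$.

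An *assignment* $y$ gives the number $y_{ij}$ of units that site $i$ supplies to customer $j$. The *load* of site $i$ is $x_i=\sum_j y_{ij}$, and the site is *open* if $x_i>0$. Running times count arithmetic operations, comparisons and roundings to an integer. We keep the problem names of MKT, starting with Problem P1:

> Meet all demands within the capacities, so as to minimize the sum of $f_i+p_ix_i$ over the open sites.

Call an assignment *orderly* if there are no customers $j<k$ and sites $i<i'$ such that
$$a_j\le i,\qquad y_{ik}>0,\qquad y_{i'j}>0. \tag{1}$$

**LEMMA 1.** *Every assignment that respects the customer intervals can be replaced by an orderly one that respects them, has the same loads, and supplies the same amount to each customer.*

*Proof.* If (1) holds, then $a_j\le i<i'\le b_j\le b_k$ and $a_k\le i$. Thus both sites can serve both customers. Move one unit of $j$ from $i'$ to $i$, and one unit of $k$ from $i$ to $i'$. The sum of (site index) × (customer index) over all assigned units increases by $(i'-i)(k-j)>0$. Hence only finitely many such exchanges are possible. ■

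Assume for now that all demands are one. For $0\le s<t\le m$, let $L(s,t)$ list the customers with $s<a_j\le t$ in increasing order of index, followed by $n$ dummy customers that only site $t$ can serve. For $0\le X\le n$, let $v(s,t,X)$ be the minimum cost of serving exactly the first $X$ members of $L(s,t)$ from the sites in $(s,t]$. The value is $\infty$ if this is impossible. The optimal value of P1 is $v(0,m,n)$.

For $s<u<t$, define two numbers:

- $Y=Y(s,u,t,X)$ counts the real customers with $a_j\le u$ among the first $X$ members of $L(s,t)$. We call these the *left customers*.
- $E=E(s,u,t)$ counts the customers with $s<a_j\le u$ and $b_j<t$.

The first $X$ members of $L(s,t)$ consist of the first $Y$ members of $L(s,u)$ and the first $X-Y$ members of $L(u,t)$. The customers counted by $E$ are the first $E$ members of $L(s,u)$.

**LEMMA 2.** *If $t-s\ge2$, then*
$$v(s,t,X)=\min\{v(s,u,Z)+v(u,t,X-Z):\ s<u<t,\ \min(E,Y)\le Z\le Y\}. \tag{2}$$
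*The minimum is unchanged if we also require $Z\ge Y-C_t$.*

*Proof.* Take a finite term on the right, with optimal assignments for its two parts. The first serves $Z$ of the left customers. The second serves the required $X-Y$ members of $L(u,t)$ and $Y-Z$ additional members. If $Z<Y$, then $Z\ge E$, so the remaining $Y-Z$ left customers have $a_j\le u$ and $b_j\ge t$. Every site in $(u,t]$ can serve them. They can therefore replace the additional members without changing any load. This shows that $v(s,t,X)$ is at most the right side.

Conversely, suppose that $v(s,t,X)$ is finite. Take an optimal assignment and, by Lemma 1, make it orderly on the real customers. If no site in $(s,t)$ is open, put $u=t-1$ and $Z=0$. Otherwise let $k$ be the highest-indexed customer served in $(s,t)$, let $u$ be its site, and let $Z$ be the total load of $(s,u]$.

In the latter case, every customer served in $(s,u]$ has $j\le k$ and $s<a_j\le u$. Every customer $j<k$ with $s<a_j\le u$ precedes $k$ in $L(s,t)$, so it is served, and orderliness places it in $(s,u]$. Thus, in both cases, $(s,u]$ serves exactly the first $Z$ members of $L(s,u)$, and the other $Y-Z$ left customers are served at $t$. In particular, $0\le Y-Z\le C_t$.

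Suppose that $Z<Y$. Member $Z+1$ of $L(s,u)$ is served at $t$, so its right endpoint is at least $t$. Hence $Z\ge E$. Every member of $L(u,t)$ beyond the first $X-Y$ follows this customer in $L(s,t)$. Such a member is either a dummy or has right endpoint at least $t$, so site $t$ can serve it. Replace the $Y-Z$ left customers at $t$ by the next $Y-Z$ members of $L(u,t)$.

The sites in $(u,t]$ now serve exactly the first $X-Z$ members of $L(u,t)$, and no load has changed. Therefore $v(s,t,X)\ge v(s,u,Z)+v(u,t,X-Z)$. ■

The last replacement is what saves an index. Capacity reserved at $t$ for earlier customers is represented by a longer prefix of the list, so it need not be recorded separately.

**DP1**

*Initialization:* For each $t$ and $0\le X\le n$, set $v(t-1,t,X)$ to $0$ if $X=0$, to $f_t+p_tX$ if $1\le X\le C_t$, and to $\infty$ otherwise.

*Recursion:* In increasing order of $t-s$, evaluate (2) for all $X$, with the restriction $Z\ge Y-C_t$.

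*Termination:* Trace back from $v(0,m,n)$.

**THEOREM 3.** *DP1 solves Problem P1, with unit demands and arbitrary customer intervals, in $O(m^3n\min(C_{\max},n))$ time and $O(m^2n)$ space.*

*Proof.* The initialization is correct because site $t$ can serve every member of $L(t-1,t)$. Lemma 2 justifies the recursion. For each triple $(s,u,t)$, one scan of $L(s,t)$ gives $E$ and all values of $Y$ in $O(n)$ time. There are $O(m^2n)$ entries, each a minimum of $O(m\min(C_{\max},n))$ terms. ■

When $m$, $n$ and $C_{\max}$ are of the same order, this bound matches that of Even et al. For polynomially bounded integral costs we can improve that case too. The *(min,+)-convolution* of sequences $A$ and $A'$ is the sequence $X\mapsto\min_Z\{A(Z)+A'(X-Z)\}$. We use two results on sequences of length $\lambda$:

- For polynomially bounded integral entries, the convolution takes $O(\lambda^{\rho_0})$ time for some $\rho_0<2$ (Alman and Vassilevska Williams, 2026).
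- For nondecreasing sequences of integers between $0$ and $O(\lambda)$, it takes $O(\lambda^{3/2}\operatorname{polylog}\lambda)$ expected time (Chi et al., 2022).

**COROLLARY 4.** *Fix a constant $\kappa$. Consider P1 with unit demands, arbitrary intervals, and nonnegative integral $f_i$ and $p_i$.*

*(a) If these costs are at most $n^\kappa$, the problem can be solved in $O(m^3n^{\rho})$ time for some $\rho<2$.*

*(b) If they are at most $\kappa$, it can be solved in $O(m^3n^{3/2}\operatorname{polylog}n)$ expected time.*

*Proof.* Fix $(s,u,t)$. We minimize over $Z$ in (2) for all $X$ together. The terms with $Z=Y$ take $O(n)$ time, so consider those with $E\le Z\le Y$.

Let $Z$ range from $E$ to the number of real members of $L(s,u)$, and put $Z'=X-Z$. Let $\tau(Z)$ count the members of $L(u,t)$ that precede member $Z$ of $L(s,u)$ in $L(s,t)$, with $\tau(0)=0$. Then $\tau$ is nondecreasing, and $Z\le Y$ is equivalent to $Z'\ge\tau(Z)$. Call such pairs $(Z,Z')$ admissible. We let $Z'$ range over $0,\dots,n$ and discard outputs with $X>n$.

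Given ranges for $Z$ and $Z'$, let $Z_0$ be the median of the first range. All pairs with $Z\le Z_0$ and $Z'\ge\tau(Z_0)$ are admissible, and one convolution handles this rectangle. No pair with $Z\ge Z_0$ and $Z'<\tau(Z_0)$ is admissible. Recurse on
$$\{Z<Z_0,\ Z'<\tau(Z_0)\}\quad\text{and}\quad\{Z>Z_0,\ Z'\ge\tau(Z_0)\}.$$
There are $O(\log n)$ levels. On each level, the rectangles have pairwise disjoint ranges in each coordinate, so their side lengths sum to $O(n)$.

Represent $\infty$ by $1+n\max_i(f_i+p_i)$, which exceeds the cost of any assignment of at most $n$ customers. For (a), evaluate directly the rectangles with both sides shorter than $\sqrt n$. This takes $O(n^{3/2})$ time per level. In the other rectangles, the entries are polynomially bounded in the longer side, and the convolutions take $O(n^{\rho_0})$ time per level. Any $\rho$ with $\max(\rho_0,3/2)<\rho<2$ will do.

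For (b), each sequence $v(s,t,\cdot)$ is nondecreasing and has entries $O(n)$. Subtract from each subsequence its first entry. If a rectangle has longer side $\lambda$ and its largest entry is now $\eta$, pad both sequences with the value $2\eta+1$ to length $\lambda+\eta$. Padding does not affect the original outputs. By monotonicity and disjointness, these lengths sum to $O(n)$ on each level. Each level therefore takes $O(n^{3/2}\operatorname{polylog}n)$ expected time.

In both cases, a solution is recovered by evaluating (2) directly at the $O(m)$ entries met in the traceback. ■

Part (b) includes minimizing the number of facilities when their capacities differ. For arbitrary demands, splitting the customers into unit copies gives the same results with $D$ in place of $n$.

## 3. MAXIMIZING PROFIT UNDER A PRIORITY PROPERTY

IN PROBLEM P2, each pair $(i,j)$ is either forbidden or allowed. An allowed pair yields a contribution $c_{ij}$ per unit, and each unserved unit of customer $j$ incurs a penalty $h_j$. An assignment is feasible if it uses only allowed pairs, exceeds no demand or capacity, and opens at most $q$ sites, where $1\le q\le m$. Put $w_{ij}=c_{ij}+h_j$, and define the *net gain*
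$$G(y)=\sum_{i,j}w_{ij}y_{ij}-\sum_{i\text{ open}}f_i .$$
The profit is $G(y)-\sum_jh_jd_j$, so the problem is:

> Find a feasible assignment of maximum net gain $G^*$.

Problem P2′ is the case on the line. The allowed sites of customer $j$ are $a_j,\dots,b_j$, and $c_{ij}=r_j-p_i$, where $r_j$ is a unit return. Our algorithms need only the following condition.

**PRIORITY PROPERTY.** *A numbering of the customers and numbers $a_j\in\{1,\dots,m\}$ are given, such that all pairs $(i,j)$ with $i<a_j$ are forbidden and some optimal assignment is orderly.*

Every instance of P2′ has this property by Lemma 1, since its objective depends only on the loads and the amounts supplied to the customers. The monotonicity property of MKT gives an optimal solution in which a lower-indexed customer is never served to the right of a higher-indexed one. This is the priority property with every $a_j=1$.

Add a site $m+1$, of capacity zero, for which all pairs are forbidden. For $0\le s\le t\le m+1$ and $0\le k\le n$, let
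$$J(s,t,k)=\{j\le k:\ s<a_j\le t\}.$$
A triple $(s,t,k)$ with $s<t$ is a *block* of a feasible assignment if:

1. the customers in $J(s,t,k)$ are served only by sites in $(s,t]$;
2. the sites in $(s,t)$ serve only customers in $J(s,t,k)$; and
3. site $t$ is open or $t=m+1$.

In particular, $(0,m+1,n)$ is always a block.

**LEMMA 5.** *Let $(s,t,k)$, $k\ge1$, be a block of an orderly feasible assignment. If $k\notin J(s,t,k)$, then $(s,t,k-1)$ is a block. Otherwise, let $i_1<\dots<i_\nu$, $\nu\ge0$, be the sites in $(s,t)$ that serve $k$, and put $i_0=s$ and $i_{\nu+1}=t$. Then:*

*(a) $(i_{e-1},i_e,k-1)$ is a block for $e=1,\dots,\nu+1$.*

*(b) For $1\le e\le\nu$, site $i_e$ serves only $k$ and customers in $J(i_{e-1},i_e,k-1)$.*

*Proof.* The first assertion is immediate. For the others, the sets $J_e=J(i_{e-1},i_e,k-1)$ partition $J(s,t,k-1)$. A customer $j\in J_e$ is served only to the right of $i_{e-1}$, since $a_j>i_{e-1}$. It is not served to the right of $i_e$. For $e\le\nu$ this follows from orderliness, and for $e=\nu+1$ from condition 1.

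Hence $J_e$ is served within $(i_{e-1},i_e]$. By condition 2, a site of this range other than $t$ can therefore serve only $J_e\cup\{k\}$. The sites in $(i_{e-1},i_e)$ do not serve $k$, and the sites $i_1,\dots,i_\nu$ are open. This proves both parts. ■

Algorithm DP2 is for unit demands. Its entry $\phi(s,t,k,x,\ell)$ refers to an assignment of customers in $J(s,t,k)$ to sites in $(s,t]$, with load $x$ at $t$ and $\ell$ open sites in $(s,t)$. The *value* of such an assignment is $\sum w_{ij}y_{ij}$ minus the fixed costs of those $\ell$ sites. Entries outside $0\le x\le\min(C_t,n)$ and $0\le\ell\le q$ are $-\infty$. In DP2 we take $w_{ij}=-\infty$ for forbidden pairs.

**DP2**

*Initialization:* For all $s<t$, set $\phi(s,t,0,0,0)=0$. All other entries with $k=0$ are $-\infty$.

*Recursion:* For $k=1,\dots,n$, first compute, for all $s<u\le m$ and all $\ell$,
$$\psi(s,u,\ell)=w_{uk}-f_u+\max_{x<C_u}\phi(s,u,k-1,x,\ell-1).$$
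If $k\notin J(s,t,k)$, copy the entries of $(s,t,k-1)$. Otherwise set
$$\phi(s,t,k,x,\ell)=\max\begin{cases}\phi(s,t,k-1,x,\ell),\\ w_{tk}+\phi(s,t,k-1,x-1,\ell),\\ \max\limits_{s<u<t,\ \ell'}\{\psi(s,u,\ell')+\phi(u,t,k-1,x,\ell-\ell')\}.\end{cases}$$

*Termination:* Trace back from the largest of the entries $\phi(0,m+1,n,0,\ell)$.

**THEOREM 6.** *DP2 solves Problem P2, with unit demands and the priority property, in $O(q^2m^3n\min(C_{\max},n))$ time. In particular, it solves P2′ with unit demands and arbitrary customer intervals.*

*Proof.* The three alternatives leave $k$ unserved, serve it at $t$, or serve it at $u$ and pay for that site. The third combines assignments on disjoint sets of sites and customers. By induction, each finite entry is the value of an assignment of the stated kind that respects the capacities. The output is therefore feasible.

Now fix an orderly optimal assignment. For each of its blocks $(s,t,k)$, consider its restriction to $J(s,t,k)$. We claim that the entry with the corresponding $x$ and $\ell$ is at least the value of this restriction. This is clear for $k=0$, and the claim is inherited when $k\notin J(s,t,k)$. Otherwise Lemma 5 applies with $\nu\le1$. The case $\nu=0$ gives one of the first two alternatives, and $\nu=1$ gives the third with $u=i_1$. The claim for $(0,m+1,n)$ proves optimality.

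There are $O(qm^2n\min(C_{\max},n))$ entries, each requiring $O(qm)$ time. This dominates the work for $\psi$. ■

Under monotonicity, the load index can be removed altogether. The proof combines monotone matrix searching with sums of the largest entries in a range. This combination is known from programming contests, for example from the task "Holiday" of the 2014 International Olympiad in Informatics.

**THEOREM 7.** *Problem P2, with unit demands and the monotonicity property, can be solved in $O(qmn\log n)$ time.*

*Proof.* For $0\le k\le j\le n$, consider the positive numbers $w_{ij'}$ of allowed pairs with $k<j'\le j$. Let $T_i(k,j)$ be the sum of the $C_i$ largest, or of all of them if there are fewer. Put $g(0,j,\ell)=g(i,j,0)=0$ and
$$g(i,j,\ell)=\max\Big\{g(i-1,j,\ell),\ -f_i+\max_{0\le k\le j}\,[\,g(i-1,k,\ell-1)+T_i(k,j)\,]\Big\}.$$
In a monotone solution, successive open sites serve subsets of successive disjoint ranges of customers. Thus $g(m,n,q)\ge G^*$. A traceback gives a feasible solution of gain at least $g(m,n,q)$, so equality holds.

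Fix $i$ and $\ell$. Let $A(j,k)$ be the expression in square brackets, with $A(j,k)=-\infty$ for $k>j$. Let $\theta(k,j)$ be the $C_i$-th largest of the numbers considered above, or zero if there are fewer. Adding customer $j+1$ increases $T_i(k,j)$ by $\max(0,w_{i,j+1}-\theta(k,j))$, or by zero if the pair is forbidden.

For $k<k'\le j$ we have $\theta(k,j)\ge\theta(k',j)$. Hence $A(j,k')-A(j,k)$ is nondecreasing in $j$ for $j\ge k'$. It follows that $A(j,k)<A(j,k')$ implies $A(j',k)<A(j',k')$ for all $j'>j$; that is, $A$ is totally monotone. The algorithm of AGGARWAL et al. (1987) finds all row maxima of such a matrix with $O(n)$ evaluations and $O(n)$ other work.

To evaluate $T_i$, sort the positive weights of site $i$. Insert them, in customer order, into a fixed balanced tree over their ranks, storing a count and a sum at each node. Copy the updated path at each insertion, so that the tree of every prefix remains available (DRISCOLL et al., 1989). This takes $O(n\log n)$ time per site. One descent, using the differences between versions $j$ and $k$, gives $T_i(k,j)$ in $O(\log n)$ time. Summing over the $O(qm)$ pairs $(i,\ell)$ proves the bound. ■

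This improves Theorem 5 of MKT whenever $C_{\max}$ grows faster than $\log n$. Theorems 6 and 7 hold for arbitrary demands with $D$ in place of $n$. To see this, number the unit copies of each customer consecutively and hand them to its sites from left to right, which preserves orderliness.

## 4. APPROXIMATING NET GAIN WITH ARBITRARY DEMANDS

WE NOW REMOVE the dependence on $D$. Some loss of accuracy is unavoidable unless P = NP, since MKT show that P2′ is NP-hard even without penalties.

With penalties, a relative guarantee on the profit itself is also out of reach. Consider the knapsack question of whether sites of total capacity at least $T$ can be chosen at total fixed cost at most $\beta$, with integral data. Take one customer with demand $T$, unit return $(\beta+\tfrac12)/T$ and unit penalty $\beta+1$. Allow all sites, and let $p_i=0$ and $q=m$. The optimal profit is positive exactly when the answer is yes. We therefore approximate the net gain.

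Rounding the values in DP2 does not suffice. An entry includes the revenue collected at site $t$ before its fixed cost is paid, and this revenue can vary over a range exponentially larger than $G^*$. We control it by charging for capacity.

Let $\pi_i$ be the smallest $\pi\ge0$ such that the allowed customers with $w_{ij}>\pi$ have total demand at most $C_i$. It is zero or one of the $w_{ij}$, and can be found by sorting. For allowed pairs put $\bar w_{ij}=w_{ij}-\pi_i$. For forbidden pairs put $\bar w_{ij}=0$; these pairs remain forbidden. Write $\bar w_{ij}^+=\max(0,\bar w_{ij})$, and define
$$\alpha_i(x)=\pi_i\min(x,C_i)-f_i,$$
$$\gamma_i(y)=\sum_j\bar w_{ij}y_{ij}+\alpha_i(x_i),\qquad \Gamma_i=\sum_j\bar w^+_{ij}d_j+\pi_iC_i-f_i .$$
We call $\gamma_i(y)$ the *credit* of an open site $i$. The function $\alpha_i$ is nondecreasing. A *relaxed assignment* uses only allowed pairs and exceeds no demand, but it may exceed capacities.

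**LEMMA 8.** *Let $i$ be an open site of a relaxed assignment $y$.*

*(a) If $x_i\le C_i$, then $\gamma_i(y)=\sum_jw_{ij}y_{ij}-f_i$. If $x_i>C_i$, units can be removed from site $i$ until its load is $C_i$ without decreasing its credit.*

*(b) For every set $J$ of customers,*
$$0\le\sum_{j\in J}\big(\bar w^+_{ij}d_j-\bar w_{ij}y_{ij}\big)\le\Gamma_i-\gamma_i(y).$$

*Moreover, $\Gamma=\max(0,\Gamma_1,\dots,\Gamma_m)$ satisfies $\Gamma\le G^*\le q\Gamma$.*

*Proof.* The first part of (a) follows from the definitions. By the choice of $\pi_i$, at most $C_i$ of the units at site $i$ have $\bar w_{ij}>0$. We can therefore remove $x_i-C_i$ units with $\bar w_{ij}\le0$. This leaves $\alpha_i$ unchanged and does not decrease the rest of the credit.

Part (b) follows from the identity
$$\Gamma_i-\gamma_i(y)=\sum_j\big(\bar w^+_{ij}d_j-\bar w_{ij}y_{ij}\big)+\pi_i\max(0,C_i-x_i),$$
in which every term on the right is nonnegative.

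Parts (a) and (b) give $G^*\le q\Gamma$. For the lower bound, the empty assignment has gain zero. Next, use site $i$ alone and serve fully all customers with $\bar w_{ij}>0$. If $\pi_i>0$, its minimality shows that the allowed customers with $w_{ij}\ge\pi_i$ have total demand greater than $C_i$. In that case, fill the remaining capacity with units having $w_{ij}=\pi_i$. The resulting gain is at least $\Gamma_i$. ■

Part (a) lets us ignore capacities until the end. It also reverses the usual dominance rule: of two partial solutions with the same value in the weights $\bar w$, the one with the *larger* load at the unfinished site is better. Part (b) will show that the relevant values lie close to a number we can compute beforehand.

Let $0<\varepsilon<1$, and let $U>0$ be a trial upper bound on $G^*$. Put
$$\delta=\frac{\varepsilon U}{2(n+q)},\qquad W=\frac U\delta+n+q=O\Big(\frac{n+q}\varepsilon\Big).$$

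Algorithm DP3 uses four kinds of tables. Each entry is a quantity associated with a relaxed assignment, some of whose open sites are designated *paid*. The *worth* of the assignment is
$$\sum_{i,j}\bar w_{ij}y_{ij}+\sum_{i\text{ paid}}\alpha_i(x_i).$$

| Table | Assignment | Paid sites | Quantity stored | Center |
|---|---|---|---|---|
| $B_k(s,t)$ | $J(s,t,k)$ to $(s,t]$ | open sites in $(s,t)$ | load at $t$ (maximized) | $\sum_{j\in J(s,t,k)}\bar w^+_{tj}d_j$ |
| $K_k(s,t)$ | $J(s,t,k-1)\cup\{k\}$ to $(s,t]$ | all open sites | units supplied to $k$ (minimized) | $0$ |
| $F_k(s,t)$ | as for $K_k(s,t)$, with $k$ served at $t$ and nowhere else | all open sites | units supplied to $k$ (minimized) | $0$ |
| $R_k(s,u,t)$ | as for $K_k(s,u)$, plus units of $k$ at $t$ | open sites in $(s,u]$ | load at $t$ (maximized) | $\bar w^+_{tk}d_k$ |

Entries are indexed by $[\ell,\sigma]$, where $\ell\in\{0,\dots,q\}$ counts the paid sites and $\sigma$ is an integer *score*. A table with center $\mu$ has positions only for scores with
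$$|\sigma-\mu/\delta|\le W. \tag{3}$$
Minima and maxima below range over defined entries and integral $z$. An entry is undefined if it has no candidate.

**DP3**

*Initialization:* For all $s<t$, set $B_0(s,t)[0,0]=0$.

*Recursion:* For $k=1,\dots,n$, perform four steps.

*Step 1 (pay for a site).* For $u<t$ with $(t,k)$ allowed, let $F_k(u,t)[\ell,\sigma]$ be the smallest $z\in\{1,\dots,d_k\}$ such that some entry $x=B_{k-1}(u,t)[\ell-1,\sigma']$ satisfies
$$\sigma'\delta+\bar w_{tk}z+\alpha_t(x+z)\ge\sigma\delta .$$

*Step 2 (join the paid sites that serve $k$).* Set $K_k(s,s)[0,0]=0$. For $t>s$ in increasing order, set
$$K_k(s,t)[\ell,\sigma]=\min_{s\le u<t,\ \ell',\ \sigma'}\big\{K_k(s,u)[\ell',\sigma']+F_k(u,t)[\ell-\ell',\sigma-\sigma']\big\}.$$
Leave the entry undefined if this exceeds $d_k$.

*Step 3 (use the remaining demand of $k$).* For $s\le u<t$, let $R_k(s,u,t)[\ell,\sigma]$ be the largest $z\ge0$ such that, for some $\sigma'$,
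$$z+K_k(s,u)[\ell,\sigma']\le d_k\quad\text{and}\quad\sigma'\delta+\bar w_{tk}z\ge\sigma\delta .$$
If $(t,k)$ is forbidden, only $z=0$ is permitted.

*Step 4 (complete the block).* If $k\notin J(s,t,k)$, set $B_k(s,t)=B_{k-1}(s,t)$. Otherwise set
$$B_k(s,t)[\ell,\sigma]=\max_{s\le u<t,\ \ell',\ \sigma'}\big\{R_k(s,u,t)[\ell',\sigma']+B_{k-1}(u,t)[\ell-\ell',\sigma-\sigma']\big\}.$$

*Termination:* Trace back from a defined entry of $B_n(0,m+1)$ with the largest score. Remove all overloads by Lemma 8(a).

**LEMMA 9.** *A defined entry $B_n(0,m+1)[\ell,\sigma]$ yields a feasible assignment with net gain at least $\sigma\delta$.*

*Proof.* We claim that every defined entry $[\ell,\sigma]$ comes from a relaxed assignment of the kind listed for its table, with the stored quantity, with $\ell$ paid sites, and with worth at least $\sigma\delta$.

This holds for the initial entries, which represent empty assignments. Steps 1 and 3 add units of $k$ on an allowed pair within its demand, and their inequalities account exactly for the change in worth. Step 2 joins assignments that share no site and no customer other than $k$, whose demand is checked. Step 4 joins assignments that share no customer and no site other than the unpaid site $t$. In both joins, worths, quantities and numbers of paid sites add. The claim follows by induction.

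Site $m+1$ serves nobody. Thus, in $B_n(0,m+1)$, all open sites are paid, there are at most $q$ of them, and the worth is their total credit. Lemma 8(a) completes the proof. ■

**LEMMA 10.** *If the priority property holds and $U\ge G^*$, then $B_n(0,m+1)$ has a defined entry with $\sigma\delta\ge G^*-(n+q)\delta$.*

*Proof.* Fix an orderly optimal assignment $y$. We associate *pieces* of $y$ with tables. For each block $(s,t,k)$ of $y$, the piece for $B_k(s,t)$ is the restriction of $y$ to $J(s,t,k)$. If $k\in J(s,t,k)$, take $i_0,\dots,i_{\nu+1}$ from Lemma 5, and define also:

- for $F_k(i_{e-1},i_e)$, $1\le e\le\nu$, all service from the sites in $(i_{e-1},i_e]$;
- for $K_k(s,i_e)$, $0\le e\le\nu$, all service from the sites in $(s,i_e]$;
- for $R_k(s,i_\nu,t)$, all service from $(s,i_\nu]$, together with the $y_{tk}$ units of $k$ at $t$.

By Lemma 5 and the definition of a block, each piece is of the kind listed for its table. It also contains all the service that $y$ provides from each of its paid sites.

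We first show that the worth $\omega$ of a piece and the center $\mu$ of its table satisfy
$$|\omega-\mu|\le U. \tag{4}$$
Every open site of $y$ has nonnegative credit, since otherwise closing it would increase the gain. These credits sum to $G^*$. The paid sites of a piece therefore contribute between $0$ and $U$ to its worth. This proves (4) for $F$ and $K$.

For $B$ and $R$, the rest of the worth is $\sum_{j\in J}\bar w_{tj}y_{tj}$, and the center is $\sum_{j\in J}\bar w^+_{tj}d_j$. Here $J$ is $J(s,t,k)$ or $\{k\}$, respectively. If $t=m+1$, both sums vanish. Otherwise $t$ is open, and Lemma 8 gives
$$0\le\mu-\sum_{j\in J}\bar w_{tj}y_{tj}\le\Gamma_t-\gamma_t(y)\le\Gamma_t\le G^*\le U.$$
Thus $\omega-\mu$ is the difference of two numbers in $[0,U]$, which proves (4).

Next, associate a number $N$ with each table. It is $|J(s,t,k)|$ for $B_k(s,t)$, it is $|J(s,t,k-1)|$ for $F_k(s,t)$ and $K_k(s,t)$, and it is $|J(s,u,k-1)|+1$ for $R_k(s,u,t)$. We claim that every piece, with worth $\omega$ and $\ell$ paid sites, has a defined entry $[\ell,\sigma]$ in its table such that
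$$\omega/\delta-(\ell+N)\le\sigma\le\omega/\delta. \tag{5}$$
We claim further that this entry is at least the quantity of the piece in tables $B$ and $R$, and at most that quantity in tables $F$ and $K$. Since $\ell+N\le q+n$, inequalities (4) and (5) imply (3). Hence the limits on the scores never exclude an entry that we need.

We prove the claim in the order of computation. It holds for the empty pieces of $B_0(s,t)$ and $K_k(s,s)$. It is inherited when Step 4 copies a table, since the piece, the center and $N$ are unchanged. Now let $(s,t,k)$ be a block with $k\in J(s,t,k)$.

In Step 1, put $i=i_e$. Let $x$ be the entry, and $\sigma'$ its score, that the claim provides for the block $(i_{e-1},i,k-1)$. Paying for $i$ and adding its units of $k$ changes the worth of the piece by
$$\Delta=\bar w_{ik}y_{ik}+\alpha_i(x_i),$$
where $x_i$ is the load in $y$. Take $\sigma=\sigma'+\lfloor\Delta/\delta\rfloor$. Then (5) holds, because $\ell$ has increased by one. Lemma 5(b) gives $x+y_{ik}\ge x_i$. Since $\alpha_i$ is nondecreasing, $z=y_{ik}$ is a candidate in Step 1. The entry is therefore defined and is at most $y_{ik}$.

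In Step 2, add the scores of the entries for $K_k(s,i_{e-1})$ and $F_k(i_{e-1},i_e)$. The numbers $\omega$, $\ell$ and $N$ also add, so (5) holds. The two entries sum to at most $y_{i_1k}+\dots+y_{i_ek}\le d_k$, as required.

In Step 3, let $\sigma'$ be the score for $K_k(s,i_\nu)$, and take $\sigma=\sigma'+\lfloor\bar w_{tk}y_{tk}/\delta\rfloor$. Then (5) holds, because $N$ has increased by one. The entry of $K_k(s,i_\nu)$ is at most $d_k-y_{tk}$. Hence $z=y_{tk}$ is a candidate, and the new entry is at least $y_{tk}$.

In Step 4, add the scores for $R_k(s,i_\nu,t)$ and for the block $(i_\nu,t,k-1)$. Again $\omega$, $\ell$ and $N$ add, as do the loads at $t$. This proves the claim.

The piece for $B_n(0,m+1)$ is $y$ itself, with worth $G^*$. The lemma follows from (5). ■

**THEOREM 11.** *Consider Problem P2 with the priority property, nonnegative fixed costs, and arbitrary integral demands and capacities. For every $0<\varepsilon<1$, a feasible assignment with net gain at least $(1-\varepsilon)G^*$ can be found in*
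$$O\big(q^2m^3n\,(n+q)^2\,\varepsilon^{-2}\log 2q\big)$$
*operations. For rational data, all numbers involved have length polynomial in that of the input.*

*Proof.* Compute the prices $\pi_i$ and the number $\Gamma$ in $O(mn\log 2n)$ time. If $\Gamma=0$, the empty assignment is optimal by Lemma 8. Otherwise run DP3 with $U=2^e\Gamma$ for $e=0,\dots,\lceil\log_2q\rceil$, and return the best assignment found. By Lemma 8, one run has $G^*\le U\le2G^*$. By Lemmas 9 and 10, that run gives a net gain of at least
$$G^*-(n+q)\delta=G^*-\varepsilon U/2\ge(1-\varepsilon)G^* .$$

Each table has $O(qW)$ positions, and the centers can be updated in $O(m^2)$ time for each $k$. For fixed $\ell$, $\sigma$ and $\sigma'$, the condition in Step 1 is a pair of linear inequalities in $z$, because $\alpha_t$ is a minimum of two linear functions. The conditions in Step 3 are also linear. In both steps, the extreme integer $z$ is therefore found in $O(1)$ operations.

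Steps 2 and 4 take $O(q^2W^2)$ operations for each $(s,u,t,k)$, which dominates the other work. One run thus takes $O(q^2m^3nW^2)$ operations. Every stored quantity is an integer between $0$ and $D$, and the scores are bounded by (3), so all numbers have polynomial length. ■

**COROLLARY 12.** *With nonnegative fixed costs and arbitrary integral demands, net gain has a fully polynomial approximation scheme in Problem P2′ with arbitrary customer intervals, and in Problem P2 with the monotonicity property. If there are no penalties, these are fully polynomial approximation schemes for the profit.*

## 5. CONCLUSIONS

THE PROFIT PROBLEM of Mirchandani, Kohli and Tamir remains tractable when customer intervals are nested, assuming nonnegative fixed costs. With unit demands, it can be solved exactly in polynomial time. With arbitrary splittable demands, its net gain has a fully polynomial approximation scheme, however small that gain is compared with revenues and costs. For unit demands, we have also lowered the time bounds for their monotone model with large capacities and for the cover problem with nested intervals.

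The exponents in the bounds for nested intervals are still high. In particular, we do not know whether the unit-demand cover problem with arbitrary costs and capacities can be solved in $O((m+n)^4)$ time.
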